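\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=2cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax regret of the generalised newsvendor with censored demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A newsvendor usually records sales and not demand. When the shortage cost is non-linear, the optimal order depends on the size of the unrecorded shortages, and learning it may require deliberate overstocking. We determine the cost of such learning over $T$ periods. For a convex cost and a convex, weakly compact class of demand distributions, under continuity and growth assumptions, we prove that the minimax regret equals an explicit modulus involving only two distributions, up to a factor of order $\log^4T$ and an additive constant. A factor $\log T$ is unavoidable. We then treat excess and shortage costs with real powers $a,b\ge1$, not both equal to one, and demand with a known bound on its $p$-th moment, $b\le p\le\infty$. Here we find the minimax regret up to constant factors and attain it with explicit policies. The order is $\log T$ if $b=1$. If $b>1$ and $p$ is finite, the order is $\sqrt T$ exactly when $\max(a,b)\le2$ and $p>a+2b-2$, and we give the larger order in all other cases. For example, quadratic costs with a bounded second moment give $T^{2/3}$. For the same costs and classes we obtain the minimax excess cost of an order estimated from an uncensored sample. This addresses the asymmetric estimation problem left open by Ghosh and Mukhoti.
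\end{abstract}

\section{Introduction}
The newsvendor orders a perishable commodity before demand is known, and then pays for either the excess or the shortage. For drugs, blood products and other critical items, one large shortage can do much more harm than several small ones. Linear costs cannot express this. Quadratic and other non-linear costs were considered by \citet{parlar}, \citet{gerchak} and \citet{halman}. \citet{gm} raised both losses to a common integer power, which measures their severity, and studied a non-parametric estimator of the optimal order quantity. They assumed an uncensored sample of compactly supported demand, and left estimation under unequal severities open.

Learning from uncensored demand is well understood for linear costs \citep{levi,bm23}. For the symmetric cost $|q-x|^b$, \citet{wy} found the sample size needed for a given relative error, up to logarithmic factors. In practice, however, unmet demand is seldom recorded. Under linear costs this does little damage, because the marginal cost of an order can be computed from sales. \citet{hr} used this fact to obtain regret of order $\sqrt T$ by a gradient method. The effect of censoring was examined further by \citet{bm13} and \citet{lugosi}, and for historical sales data by \citet{hs} and \citet{km}. These works concern linear shortage costs. With a severe shortage cost, the marginal cost depends on the very part of demand that is hidden. The newsvendor can see that part only by ordering too much, and must then bear a possibly severe excess cost.

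In this paper we ask how much it costs to learn the generalised newsvendor order from sales alone. We make three contributions.

First, we reduce the question to a comparison of two demand distributions. Let $\rho_G(q)$ be the expected cost of the order $q$ under $G$, less the optimal expected cost. Let $H_q(G_0,G_1)$ be the Hellinger distance between the two distributions of sales at that order. For a class $\G$ put
\begin{equation}\label{modulus}
\Omega_T(\G)=\sup_{G_0,G_1\in\G}\ \inf_{q\ge0}\ \frac{\rho_{G_0}(q)+\rho_{G_1}(q)}{H_q^2(G_0,G_1)+1/T}.
\end{equation}
For convex costs and convex classes satisfying assumptions A1--A3 below, we show that the minimax regret lies between $\Omega_T/16$ and $O(1+\Omega_T\log^4T)$. Thus no sequential problem has to be solved in order to find the regret exponent. The policy behind this upper bound comes from a minimax theorem and is not explicit.

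Secondly, for power costs with severities $(a,b)\ne(1,1)$ and a known bound on a moment of order $p\ge b$, we find the minimax regret with no logarithmic gap, and attain it with explicit policies (Theorem~\ref{censored}). For $b>1$ the rate has a transition at $p=a+2b-2$. If in addition either severity exceeds two, then no bound on a single finite moment restores the classical order $\sqrt T$.

Thirdly, for the same costs and classes, we find the minimax expected excess cost of an order estimated from an uncensored sample (Theorem~\ref{uncensored}). This answers the question of \citet{gm} in the minimax sense.

The first result has several predecessors in method. That two distributions can be as hard as a whole convex class is known for the estimation of linear functionals \citep{dl,jn}. \citet{chatterjee} used a two-function modulus and bisection for one-dimensional optimisation with noisy gradients. In those problems the cost of an observation does not depend on the unknown distribution. General sequential problems have been analysed through information ratios and decision-estimation coefficients \citep{lattimore,foster}. These quantities involve a whole family of alternatives at once, whereas Eq.~\ref{modulus} involves one pair and one order. We borrow the passage from minimax to Bayesian regret from \citet{bdkp} and \citet{ls}. To our knowledge, neither the reduction to Eq.~\ref{modulus} nor the complete set of rates in Theorem~\ref{censored} has appeared before.

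\section{Generalised newsvendor problem with censored demand}
Let $C(q,x)\ge0$ be the cost of ordering $q\ge0$ when the demand is $x\ge0$. We assume that it is convex in $q$ and measurable in $x$. The demands $X_1,\ldots,X_T$, $T\ge2$, are independent, with an unknown distribution $G$ from a known class $\G$. Distributions may have atoms. We assume that $\varphi_G(q)=E_G[C(q,X)]$ is finite, and write
\[
\rho_G(q)=\varphi_G(q)-\inf_{u\ge0}\varphi_G(u).
\]
This function is convex in $q$ for fixed $G$, and convex in $G$ for fixed $q$.

In period $t$ the newsvendor orders $Q_t\ge0$ and observes only the sales $Y_t=\min(X_t,Q_t)$. Unsold stock perishes. A policy $\pi$ chooses $Q_t$ as a measurable function of past sales and an independent random seed. It may depend on $C$, $\G$ and $T$. The regret and the minimax regret are
\[
R_T(\pi,G)=E\sum_{t=1}^T\rho_G(Q_t),\qquad R_T(\G)=\inf_\pi\sup_{G\in\G}R_T(\pi,G).
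\]
For the general upper bound we assume the following, with constants $K,\Lambda\ge1$.
\begin{itemize}
\item[A1.] $\G$ is convex and weakly compact, and $G\mapsto\varphi_G(q)-\varphi_G(0)$ is weakly continuous on $\G$ for each $q$.
\item[A2.] Each $\varphi_G$, $G\in\G$, has a minimiser in $[0,K]$ and is $\Lambda$-Lipschitz on $[0,K]$.
\item[A3.] $\rho_G(q)\le\Lambda\{1+\rho_{G'}(q)\}$ for all $G,G'\in\G$ and $q\ge0$.
\end{itemize}
Assumption A3 only says that a ruinous order under one distribution is not cheap under another. Neither demand nor orders need be bounded.

Our main example is the asymmetric generalised newsvendor,
\begin{equation}\label{power}
C(q,x)=C_e(q-x)_+^a+C_s(x-q)_+^b,\qquad a,b\ge1,\quad C_e,C_s>0,
\end{equation}
with the class $\G_p=\{G:E_G[X^p]\le1\}$, $p\ge b$. By $\G_\infty$ we mean all distributions on $[0,1]$. Any other known bound reduces to this one by a change of units. We check in Section~\ref{props} that A1--A3 hold for every weakly closed convex subset of $\G_p$.

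\section{Reduction to two demand distributions}
We use the Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$. It is standard that total variation is at most $H$, that Kullback--Leibler divergence is at least $H^2$, and that $H^2$ is jointly convex. As above, $H_q(G_0,G_1)$ is the distance between the laws of $\min(X,q)$.

\subsection{Lower bound}
\begin{theorem}\label{lower}
For every class $\G$, $R_T(\G)\ge\Omega_T(\G)/16$.
\end{theorem}
\begin{proof}
Take $G_0,G_1\in\G$ and $W>0$ such that $\sigma(q)=\rho_{G_0}(q)+\rho_{G_1}(q)$ is at least $W(H_q^2+1/T)$ for all $q$. Fix a policy. Let $\tau$ be the first period with $\sum_{t\le\tau}\sigma(Q_t)\ge W/4$. On every path, $\tau\le T$ and $\sum_{t<\tau}H^2_{Q_t}\le1/4$.

Consider the record made up of the seed and $Y_1,\ldots,Y_{\tau-1}$. It determines $Q_1,\ldots,Q_\tau$. Let $P_0$, $P_1$ and $\bar P$ be its laws under $G_0$, $G_1$ and $(G_0+G_1)/2$. Let $f_i(q,\cdot)$ be the density of sales under $G_i$ with respect to sales under $(G_0+G_1)/2$. Then $dP_i/d\bar P=\prod_{t<\tau}f_i(Q_t,Y_t)$. The event $\{t<\tau\}$ is known before $Y_t$ is seen, so successive conditioning shows that
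\[
\prod_{t<\tau}\frac{\sqrt{f_0(Q_t,Y_t)f_1(Q_t,Y_t)}}{1-H_{Q_t}^2/2}
\]
has mean one under $\bar P$. The product of the denominators is at least $7/8$. Hence $\int\sqrt{dP_0\,dP_1}\ge7/8$, and $H(P_0,P_1)\le1/2$. It follows that
\[
R_T(\pi,G_0)+R_T(\pi,G_1)\ge\int\sum_{t\le\tau}\sigma(Q_t)\,\min(dP_0,dP_1)\ge\frac W4\cdot\frac12 .
\]
One of the two regrets is therefore at least $W/16$.
\end{proof}

\subsection{Upper bound}
Throughout this subsection A1--A3 hold, and $\Omega$ is a fixed number larger than $\Omega_T(\G)$. The latter is finite by A2.

We first replace sales by signals with finitely many values. A \emph{probe} $e$ consists of an order $q_e$ and finitely many continuous functions $f_j\ge0$ that sum to one. To use it, we order $q_e$, observe the sales $Y$, and retain only a random signal equal to $j$ with probability $f_j(Y)$. Let $H_e(F,F')$ be the Hellinger distance between the laws of the signal under $F$ and $F'$.

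\begin{lemma}\label{probes}
There is a finite set $\mathcal E$ of probes such that, for all $F,F'\in\G$, some $e\in\mathcal E$ satisfies
\begin{equation}\label{cover}
\rho_F(q_e)+\rho_{F'}(q_e)<\Omega\{H_e^2(F,F')+1/T\}.
\end{equation}
Moreover, $\rho_G(q_e)\le\Lambda(1+3\Omega)$ for all $e\in\mathcal E$ and $G\in\G$.
\end{lemma}
\begin{proof}
Fix $F,F'$. By the definition of $\Omega_T$, some order $q$ satisfies Eq.~\ref{cover} with $H_q$ in place of $H_e$. Hellinger distance is the supremum of its values over finite Borel partitions. The vector of indicators of such a partition can be approximated, in $L^1$ of both sales laws, by a continuous map into the simplex. Hence some probe satisfies Eq.~\ref{cover} for this pair.

For a fixed probe, the right side of Eq.~\ref{cover} is weakly continuous in $(F,F')$. So is the left side. Indeed, along a weakly convergent sequence the functions $\varphi_G-\varphi_G(0)$ converge pointwise by A1, and uniformly on $[0,K]$ by A2, so their minima converge. Each probe thus serves an open set of pairs, and compactness gives a finite subcover. Every selected probe has $\rho_F(q_e)\le3\Omega$ for some $F$, so the last assertion follows from A3.
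\end{proof}

There is an obstacle to using Eq.~\ref{cover}. An order that separates two candidate distributions cheaply may be very expensive under a third, and the third may be the true one. The next lemma removes the obstacle by making the average of all candidates part of the pair.

\begin{lemma}\label{three}
Let $\mu$ be a finitely supported probability on $\G$ with mean $\bar G$. Suppose that for some order $z$ and $\eps>0$, $\rho_G(z)\le\eps$ for every $G$ in the support. Let $G_0,G_1$ be mixtures of members of the support, and let $0\le u<y<v\le K$ satisfy
\[
\varphi_{G_0}(y)-\varphi_{G_0}(u)\ge\eps/8,\qquad\varphi_{G_1}(y)-\varphi_{G_1}(v)\ge\eps/8 .
\]
Then some $e\in\mathcal E$ satisfies
\[
\int\rho_G(q_e)\,d\mu(G)\le130\,\Omega\left\{2H_e^2(G_0,\bar G)+2H_e^2(G_1,\bar G)+1/T\right\}.
\]
\end{lemma}
\begin{proof}
Choose $w\in(u,y)$ with $\varphi_{G_0}(w)=\varphi_{G_0}(u)+\eps/16$. Then $\varphi_{G_0}(y)-\varphi_{G_0}(w)\ge\eps/16$, and by convexity $\rho_{G_0}\ge\eps/16$ on $[w,\infty)$. We choose a pair $F,F'\in\G$ as follows.
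\begin{itemize}
\item[I.] If $\varphi_{\bar G}(w)-\varphi_{\bar G}(y)\ge\eps/32$, then $\rho_{\bar G}\ge\eps/32$ on $[0,w]$. Take $F=\bar G$ and $F'=G_0$.
\item[II.] Otherwise take $F=(\bar G+G_0)/2$ and $F'=G_1$. Then $\varphi_F(y)-\varphi_F(w)\ge\eps/64$, so $\rho_F\ge\eps/64$ on $[y,\infty)$. Also $\rho_{F'}\ge\eps/8$ on $[0,y]$.
\end{itemize}
In both cases $\rho_F+\rho_{F'}\ge\eps/64$ everywhere.

In both cases we also have $\varphi_{\bar G}(q)-\varphi_{\bar G}(z)\le2\rho_F(q)+\eps$ for every $q$. This is clear in case I. In case II it follows from $\varphi_{\bar G}=2\varphi_F-\varphi_{G_0}$ and $\rho_{G_0}(z)\le\eps$. Hence
\[
\int\rho_G(q)\,d\mu\le\varphi_{\bar G}(q)-\varphi_{\bar G}(z)+\eps\le2\rho_F(q)+2\eps\le130\{\rho_F(q)+\rho_{F'}(q)\}.
\]
Apply Lemma~\ref{probes} to $F,F'$. The triangle inequality and convexity give $H_e^2(F,F')\le2H_e^2(G_0,\bar G)+2H_e^2(G_1,\bar G)$, which completes the proof.
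\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ such that, under A1--A3,
\[
\frac{\Omega_T(\G)}{16}\le R_T(\G)\le5+C_0\,\Omega_T(\G)\log^4(K\Lambda T).
\]
\end{theorem}
\begin{proof}
Only the upper bound remains. Put
\[
d=\lceil\log_2(K\Lambda T)\rceil,\qquad\eta=K2^{-d}\le\frac1{\Lambda T},\qquad N=2d^2(d+1),\qquad\beta=\frac1{NK\Lambda T}.
\]

\emph{Reduction to a prior.} Allow as actions only the probes in $\mathcal E$ and the multiples of $\eta$ in $[0,K]$, and ignore the sales from the latter. There are then finitely many deterministic rules mapping past signals to actions, and mixtures of these rules are policies. Suppose that every finitely supported prior on $\G$ admits a rule with Bayes regret at most $B$. By von Neumann's minimax theorem, every finite subset of $\G$ admits a mixture with regret at most $B$ on that subset. The simplex of mixtures is compact, so one mixture works for all of $\G$. We may therefore fix a finitely supported prior and bound the Bayes regret.

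\emph{The rule.} We keep a set $\mathcal S$ of surviving distributions, an order $z$ and a tolerance $\eps$, such that
\begin{equation}\label{invariant}
\rho_G(z)\le\eps\quad\text{for all }G\in\mathcal S.
\end{equation}
Initially $\mathcal S$ is the support of the prior, $z=0$ and $\eps=K\Lambda$. The \emph{working posterior} is the posterior conditioned on $\mathcal S$. If $\mathcal S$ ever has posterior probability zero, we order $0$ from then on. Once $\eps<4/T$, we order $z$ from then on. Until then we run phases, each of which halves $\eps$. Everything stops at period $T$.

A phase is a bisection of $[0,K]$ in $d$ steps. At the current midpoint $y$, consider the sets
\[
E_w=\{G\in\mathcal S:\varphi_G(y)-\varphi_G(w)\ge\eps/8\},\qquad w=y\pm2^i\eta\in[0,K],\quad0\le i\le d.
\]
As long as there are non-empty sets $E_u$ and $E_v$ with $u<y<v$, pick such a pair and run the following \emph{test}. If either set has working posterior probability at most $\beta$, delete one such set from $\mathcal S$ and end the test. Otherwise let $\mu$ be the working posterior, and let $G_0,G_1$ be its conditional means on $E_u,E_v$. Since $\varphi_G$ is linear in $G$, Lemma~\ref{three} applies. Use the probe that it provides, update the posterior, and repeat.

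After at most $2(d+1)$ tests, all the sets on one side of $y$ are empty. Suppose it is the left side. We claim that $\varphi_G(y)\le\varphi_G(q)+\eps/4$ for all $G\in\mathcal S$ and $q\in[0,y]$. If $y-q<\eta$, this follows from $\Lambda\eta\le1/T\le\eps/4$. Otherwise one of the points $w$ satisfies $(y-q)/2\le y-w\le y-q$, and a violation would put $G$ in $E_w$ by convexity. We make $y$ the new left endpoint. If instead the right side is empty, the same claim holds on $[y,K]$, and we make $y$ the new right endpoint.

The claims hold trivially for the initial endpoints $0$ and $K$. After $d$ steps the endpoints are $\eta$ apart. The left one therefore has $\rho_G\le\eps/4+1/T\le\eps/2$ for all $G\in\mathcal S$. We take it as the new $z$ and halve $\eps$, which preserves Eq.~\ref{invariant}. There are at most $d$ phases, and hence at most $N$ tests.

\emph{The regret of a test.} Condition on the history at the start of a test and on the true distribution lying in $\mathcal S$. The working posterior is then the actual posterior. In a given period, let $\alpha>\beta$ be the probability of $E_u$. Let $p_0$ and $\bar p$ be the laws of the signal under $G_0$ and $\bar G$. After signal $j$ the probability becomes $\alpha'=\alpha p_0(j)/\bar p(j)$. Thus
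\[
\frac{\alpha'+\beta}{\alpha+\beta}=\frac{\tilde p(j)}{\bar p(j)},\qquad\tilde p=\frac{\alpha p_0+\beta\bar p}{\alpha+\beta}.
\]
We have $|\tilde p-\bar p|\ge|p_0-\bar p|/2$ and $\sqrt{\tilde p}+\sqrt{\bar p}\le2(\sqrt{p_0}+\sqrt{\bar p})$. So the expected decrease of $\log(\alpha+\beta)$ is
\[
\mathrm{KL}(\bar p\,\|\,\tilde p)\ge H^2(\bar p,\tilde p)\ge H_e^2(G_0,\bar G)/16 .
\]
The same holds for $E_v$ and $G_1$. The quantity $\log(\alpha+\beta)$ stays in an interval of length $\log(1+1/\beta)$. Hence the expected sum of $H_e^2(G_0,\bar G)+H_e^2(G_1,\bar G)$ over the test is at most $32\log(1+1/\beta)$.

\emph{The total regret.} By Lemma~\ref{three}, the test periods in which the true distribution survives contribute at most
\[
130\,\Omega\{64N\log(1+1/\beta)+1\}.
\]
The periods at the final $z$ in which it survives contribute at most $4$. Each deletion removes the true distribution with conditional probability at most $\beta$, so it is ever removed with probability at most $N\beta$. No action has regret above $K\Lambda(1+3\Omega)$. The periods after removal therefore contribute at most $N\beta TK\Lambda(1+3\Omega)=1+3\Omega$. Finally, $N\log(1+1/\beta)=O(d^4)$. Letting $\Omega$ decrease to $\Omega_T(\G)$ completes the proof.
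\end{proof}

\begin{corollary}
Under A1--A3, for any $\gamma>0$, $R_T(\G)=T^{\gamma+o(1)}$ if and only if $\Omega_T(\G)=T^{\gamma+o(1)}$.
\end{corollary}

Section~\ref{examples} shows that the factor $\log^4T$ cannot be replaced by $o(\log T)$.

\section{Non-parametric ordering under asymmetric power costs}
From now on the cost is given by Eq.~\ref{power} with $(a,b)\ne(1,1)$, and $b\le p\le\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $a,b,p,C_e,C_s$. The letter $c$ denotes such a constant. Put
\[
m=\max(a,b,2),\qquad\theta=\frac{m-2}{m-1}\in[0,1).
\]
For finite $p$ and $s>0$, put also
\[
r=p-b+1,\qquad
\nu=\begin{cases}r,&a>1,\\ r+1,&a=1,\end{cases}\qquad
\kappa(s)=\begin{cases}2+(s-r)/r,&s\ge r,\\ 2-\theta(r-s)/\nu,&s\le r.\end{cases}
\]
Finally let $\omega=\nu/r$ for finite $p$, and $\omega=1$ for $p=\infty$.

\subsection{Properties of the marginal cost}\label{props}
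Let $\psi(y)=aC_ey^{a-1}$ for $y>0$ and $\psi(y)=-bC_s|y|^{b-1}$ for $y\le0$, where $0^0=1$. The left derivative of $\varphi_G$ is
\[
D(q)=E_G[\psi(q-X)]=A(q)-B(q).
\]
Here $A$ and $B$ are the expectations of the positive and negative parts of $\psi(q-X)$. Thus $A$ is non-decreasing and $B$ is non-increasing. Write $g(q)=A(q)+B(q)$, and let $q^*$ be an optimal order. The following properties hold uniformly over $G\in\G_p$.
\begin{enumerate}
\item[P1.] There is a constant $K\ge4$ such that $q^*\le K$ and $g\lesssim1$ on $[0,K]$. Further, $\rho_G(q)\lesssim1+q^a$ for all $q$, and $\rho_G(q)\gtrsim q^a$ for $q\ge2K$.
\item[P2.] $|D(q)|\gtrsim|q-q^*|\,g(q)^\omega$ for $q\in[0,K]$.
\item[P3.] If $b>1$, then $|D(q)|\gtrsim|q-q^*|^{m-1}$ for $q\in[0,K]$.
\end{enumerate}

\begin{proof}
We have $P(X\le2)\ge1/2$ and $E[X^b]\le1$. For $q\ge4$ this gives $A(q)\ge\frac12aC_e(q/2)^{a-1}$ and $B(q)\le bC_s/q$. Hence $D(q)\gtrsim q^{a-1}$ beyond some constant $K$. Together with $A(q)\le aC_eq^{a-1}$, $B(q)\le bC_s$ and $\varphi_G(q)\le C_eq^a+C_s$, this proves P1.

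For P2 and P3, let $h=|q-q^*|>0$, $\delta=|D(q)|$ and $g=g(q)$. Let $u<v$ be the points $q$ and $(q+q^*)/2$ in increasing order. They lie on the same side of $q^*$, so
\begin{equation}\label{increment}
[A(v)-A(u)]+[B(u)-B(v)]=D(v)-D(u)\le\delta .
\end{equation}
If $g\le2\delta$, P2 holds because $h$ and $g$ are bounded and $\omega\ge1$. Otherwise $A(v)\ge A(q)\ge g/4$ and $B(u)\ge B(q)\ge g/4$.

Suppose $a>1$. For $0\le x<v$ we have $(u-x)_+\le\{1-h/(2K)\}(v-x)$. Hence $A(v)-A(u)\gtrsim hg$, which gives P2.

Suppose $a=1$, so that $b>1$. Let $L=(8bC_s/g)^{1/r}$, or $L=1$ if $p=\infty$. In either case $L\gtrsim1$. Demands above $L$ contribute at most $g/8$ to $B(u)$, since $E[X^{b-1};X>L]\le L^{-r}$ for finite $p$. For $u<x\le L$ we have $(x-v)_+\le\{1-h/(2L)\}_+(x-u)$. Hence $B(u)-B(v)\gtrsim hg/L\asymp hg^\omega$, and P2 follows.

For P3, note that if $1<k\le m$ and $0\le y\le y+t\le K$, then $(y+t)^{k-1}-y^{k-1}\gtrsim t^{m-1}$. This follows from superadditivity when $k\ge2$, and from the mean value theorem when $k<2$. We use it with $k=a$ or $k=b$. If $a>1$, it gives $\psi(v-x)-\psi(u-x)\gtrsim h^{m-1}$ for all $x\in[0,2]$, and Eq.~\ref{increment} yields P3. If $a=1$, the same bound holds for $u\le x\le2$, because $[u-x,v-x]$ either lies in $(-\infty,0]$ or crosses the jump of $\psi$. This suffices if $P(u\le X\le2)\ge1/4$. Otherwise $P(X<u)\ge1/4$. Then $g\ge C_e/4$, and P2 gives $\delta\gtrsim h\gtrsim h^{m-1}$.
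\end{proof}

By convexity $\rho_G(q)\le|q-q^*||D(q)|$. Since $m/(m-1)=2-\theta$, we obtain on $[0,K]$
\begin{equation}\label{growth}
\rho_G(q)\,g(q)^\omega\lesssim D(q)^2,\qquad\text{and if $b>1$,}\quad\rho_G(q)\lesssim|D(q)|^{2-\theta}.
\end{equation}

Property P1 implies A2 and A3. The class $\G_p$ is convex, tight and weakly closed. The function $C(q,x)-C(0,x)$ is continuous in $x$ and is $O(1+x^{b-1})$, so it is uniformly integrable over $\G_p$. Thus A1 also holds, for $\G_p$ and for its weakly closed convex subsets.

\subsection{Solution of the estimating equation}
Given a random non-decreasing function $\hat D$ on $[0,K]$, we solve the equation $\hat D=0$ by taking
\[
\hat Q=\sup\{q\in[0,K]:\hat D(q)\le0\},\qquad\sup\emptyset=0 .
\]
This solution always exists.

\begin{lemma}\label{root}
Let $\eps>0$. Suppose that $P\{|\hat D(q)-D(q)|\ge|D(q)|\}\lesssim e^{-c\sqrt z}$ whenever $q\in[0,K]$ and $\rho_G(q)=z\eps$ with $z\ge1$. Then $E[\rho_G(\hat Q)]\lesssim\eps$.
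\end{lemma}
\begin{proof}
At most two points of $[0,K]$ have $\rho_G=z\eps$. If $\rho_G(\hat Q)>z\eps$, then one of them, say $q$, lies strictly between $q^*$ and $\hat Q$. By monotonicity $\hat D(q)D(q)\le0$, so $|\hat D(q)-D(q)|\ge|D(q)|$. Integrate the resulting tail bound over $z$.
\end{proof}

We shall use Bernstein's inequality in the following form. If $Z$ has variance $V$ and is a sum of independent terms, each at most $U$ in absolute value, then $P(|Z-EZ|\ge t)\le2\exp\{-t^2/(2V+2Ut)\}$.

Now let $b>1$ and $p<\infty$. We estimate shortages of different sizes from different numbers of periods, in the manner of multilevel Monte Carlo \citep{giles}, and truncate the largest ones. For an accuracy $\Delta\in(0,1/2]$ put
\[
\eps=\Delta^{2-\theta},\qquad\ell=\Delta^{-\theta/\nu},
\]
and let $M$ be the least power of two with $M\ge\Delta^{-1/r}$. Note that $1\le\ell\le M$. For the levels $L=1,2,4,\ldots,M$ define
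\[
\psi_1(y)=\psi(y\vee(-1)),\qquad\psi_L(y)=\psi(y\vee(-L))-\psi(y\vee(-L/2))\quad(L\ge2),
\]
\[
N_L=\left\lceil\Delta^{-2}L^{b-1}(L\vee\ell)^{-r}\right\rceil,
\]
where $\vee$ denotes the maximum. Each $\psi_L$ is non-decreasing, and their sum is $\psi(y\vee(-M))$. The number inside the ceiling is at least $2^{-r}$, so rounding affects only constants.

For each level, order $K+L$ in $N_L$ separate periods, with sales $Y_{L,1},\ldots,Y_{L,N_L}$. Set
\begin{equation}\label{ladder}
\hat D(q)=\sum_L\frac1{N_L}\sum_{i=1}^{N_L}\psi_L(q-Y_{L,i}).
\end{equation}
For $q\le K$, no term changes when sales are replaced by the underlying demand. If an uncensored sample of size $n\gtrsim\max_LN_L$ is available, we use instead
\begin{equation}\label{truncated}
\hat D(q)=\frac1n\sum_{i=1}^n\psi\big((q-X_i)\vee(-M)\big).
\end{equation}
For equal integer severities and no truncation, Eq.~\ref{truncated} gives the estimating equation of \citet{gm}.

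\begin{lemma}\label{accuracy}
Let $b>1$ and $p<\infty$. For either Eq.~\ref{ladder} or Eq.~\ref{truncated}, $E[\rho_G(\hat Q)]\lesssim\Delta^{2-\theta}$ uniformly over $\G_p$.
\end{lemma}
\begin{proof}
Fix $q\in[0,K]$ and let $e_L=E|\psi_L(q-X)|$. No piece has a sign opposite to that of $\psi$, so $\sum_Le_L\le g=g(q)$. Also $|\psi_L(q-X)|\lesssim L^{b-1}$, and for $L\ge2$ this piece vanishes unless $X>L/2$. Hence
\[
\sum_LL^re_L\lesssim1+E\sum_{L<2X}L^p\lesssim1 .
\]
Since $\ell^rg=(g^\omega\Delta^{-\theta})^{1/\omega}\le1+g^\omega\Delta^{-\theta}$, Eq.~\ref{ladder} has variance
\[
V\lesssim\sum_L\frac{L^{b-1}e_L}{N_L}\le\Delta^2\sum_L(L\vee\ell)^re_L\lesssim\Delta^2(1+\ell^rg)\lesssim\Delta^2+\eps g^\omega .
\]
The same bound holds for Eq.~\ref{truncated}, because
\[
\Big(\sum_L|\psi_L|\Big)^2\le2\sum_L|\psi_L|\sum_{L'\le L}|\psi_{L'}|\lesssim\sum_LL^{b-1}|\psi_L| .
\]
In both cases each summand is $\lesssim\Delta^2M^r\lesssim\Delta$ in absolute value, and the bias is at most $bC_sM^{-r}\lesssim\Delta$.

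Suppose $\rho_G(q)=z\eps$ with $z\ge1$, and let $\delta=|D(q)|$. By Eq.~\ref{growth}, $\delta\gtrsim\sqrt z\,\Delta$ and $\delta^2\gtrsim z\eps g^\omega$. In particular $\delta^2\gtrsim zV$. For $z$ above a constant the bias is at most $\delta/2$, and Bernstein's inequality bounds the probability of an error of at least $\delta$ by $2e^{-c\sqrt z}$. Smaller $z$ are absorbed in the constant. Lemma~\ref{root} completes the proof.
\end{proof}

Let $s=a+b-1$. By P1, the regret incurred while collecting the data for Eq.~\ref{ladder} is at most of order
\begin{equation}\label{price}
\sum_LN_LL^a\asymp\Delta^{-2}\sum_LL^s(L\vee\ell)^{-r}\asymp W(\Delta):=
\begin{cases}\Delta^{-\kappa(s)},&s\ne r,\\ \Delta^{-2}\log(1/\Delta),&s=r.\end{cases}
\end{equation}
Indeed, the sum is dominated by $L=M$ if $s>r$, and by $L\asymp\ell$ if $s<r$. If $s=r$, all levels between $\ell$ and $M$ contribute equally. Their number is of order $\log(1/\Delta)$, because $\theta/\nu<1/r$.

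\subsection{Least favourable demand distributions}
The next lemma shows that the price in Eq.~\ref{price} cannot be avoided.

\begin{lemma}\label{pair}
Let $b>1$ and $p<\infty$, and let $\Delta$ be small enough. For each of the following two properties there is a pair $G_+,G_-\in\G_p$ that has it and satisfies $\rho_{G_+}(q)+\rho_{G_-}(q)\gtrsim\Delta^{2-\theta}$ for all $q\ge0$.
\begin{itemize}
\item[I.] $H_q^2(G_+,G_-)\lesssim\rho_{G_+}(q)/W(\Delta)$ for all $q\ge0$.
\item[II.] $H^2(G_+,G_-)\lesssim\Delta^{\kappa(b-1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s=a+b-1$ in part I and $s=b-1$ in part II. We choose a set $\mathcal L\subset[2K\ell,\Delta^{-1/r}]$ of scales. In part I with $s=r$, take all numbers $2K\ell\,4^j$, $j=0,1,\ldots$, in this interval. In every other case take one scale, namely $\Delta^{-1/r}$ if $s\ge r$ and $2K\ell$ if $s<r$. Let $k=|\mathcal L|$. For a small constant $\zeta>0$ put
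\[
u_L=\zeta L^{-p}/k,\qquad\eta_L=\Delta L^r\le1 .
\]
For each $L\in\mathcal L$, $G_\pm$ puts mass $u_L(1\mp\eta_L)$ at $L$ and mass $u_L(1\pm\eta_L)$ at $2L$. We call these the far atoms. Both distributions put a mass $w$, chosen below, at $0$, and the remaining mass at $1/2$. Their $p$-th moments are at most $2^{-p}+2^{p+1}\zeta\le1$.

\emph{The gap in marginal cost.} Let $D_\pm$ be the two marginal costs and $\bar D$ their average. Since $b>1$ and $u_L\eta_LL^{b-1}=\zeta\Delta/k$, there is a constant $c_1>0$ such that on $[0,1]$
\begin{equation}\label{gap}
D_--\bar D=\bar D-D_+=bC_s\sum_Lu_L\eta_L\{(2L-q)^{b-1}-(L-q)^{b-1}\}\ge c_1\Delta .
\end{equation}
On $[0,1]$ the far atoms contribute to $-\bar D$ an amount of order $\zeta k^{-1}\sum_LL^{-r}$. This lies between constant multiples of $\zeta\Delta$ and $\zeta\ell^{-r}$. They contribute $O(\ell^{-r-1})$ to the derivative $\bar D'$.

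\emph{The choice of $w$.} If $m=2$, let $h=q_0=1/4$. If $m>2$, let $h=\lambda\Delta^{1/(m-1)}$ for a small constant $\lambda$. In that case take $q_0=1/2-h$ if $b=m$, and $q_0=1/2+h$ otherwise. The atom at $1/2$ then contributes $O(\lambda^{m-1}\Delta)$ to $\bar D(q_0)$.

If $w$ takes its largest value, which is at least $1-2\zeta$, then $\bar D(q_0)>0$ provided $\zeta$ is small. If $w=0$, then $\bar D(q_0)<0$ provided $\lambda$ is small relative to $\zeta$. So we can choose $w$ with $\bar D(q_0)=0$. For $m>2$ this equation gives $w\lesssim\ell^{-r}+\Delta\lesssim\ell^{-r}$.

\emph{Separation.} We claim that $0\le\bar D'\lesssim\Delta^\theta$ within distance $h/2$ of $q_0$. For $m=2$ this holds because all atoms are at distance at least $1/8$. For $m>2$ there are three contributions. The atom at $1/2$ gives $O(h^{m-2})=O(\Delta^\theta)$. The far atoms give $O(\ell^{-r-1})$, and $\ell^{-r-1}\le\ell^{-\nu}=\Delta^\theta$. The atom at $0$ gives nothing if $a=1$, and gives $O(w)=O(\ell^{-r})=O(\Delta^\theta)$ if $a>1$.

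Hence $|\bar D|\le c_1\Delta/2$ on an interval centred at $q_0$ whose length is of order $\Delta^{1-\theta}$. By Eq.~\ref{gap}, $D_+\le-c_1\Delta/2$ and $D_-\ge c_1\Delta/2$ there. By convexity, $\rho_{G_+}\gtrsim\Delta^{2-\theta}$ on $[0,q_0]$ and $\rho_{G_-}\gtrsim\Delta^{2-\theta}$ on $[q_0,\infty)$.

\emph{Information.} An order $q\le L$ merges the atoms at $L$ and $2L$, whose total mass is the same under $G_+$ and $G_-$. Therefore
\[
H_q^2(G_+,G_-)\lesssim\sum_{L<q}u_L\eta_L^2\lesssim\sum_{L<q}\frac{\Delta^2L^{r-s}}k\,L^{s-b+1}.
\]
In part I we have $\Delta^2L^{r-s}/k\asymp1/W(\Delta)$ for every $L\in\mathcal L$, and $s-b+1=a$. The sum is thus $\lesssim q^a/W(\Delta)$, and it is empty for $q\le2K$. Property P1 gives the claim. In part II we take $q=\infty$. There is one term, of order $\Delta^2L^{r-s}\asymp\Delta^{\kappa(b-1)}$.
\end{proof}

\subsection{Minimax rates}
We begin with uncensored data. Let $\mathcal R_n=\inf\sup_{G\in\G_p}E[\rho_G(\hat Q_n)]$, where the infimum is over all orders $\hat Q_n$, possibly randomised, computed from $n$ independent demands.

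We need the van Trees inequality \citep{gl} in the following form. Consider a smooth family of positive distributions on a finite set, indexed by a compact interval, with Fisher information at most $I$. Take a smooth prior density that vanishes at the endpoints and has finite information $I_0$. Then every estimator of the parameter from $n\ge0$ observations has Bayes mean square error at least $1/(nI+I_0)$.

\begin{theorem}\label{uncensored}
Let $(a,b)\ne(1,1)$ and $b\le p\le\infty$. As $n\to\infty$,
\begin{itemize}
\item[I.] if $b>1$ and $p<\infty$, then $\mathcal R_n\asymp n^{-(2-\theta)/\kappa(b-1)}$;
\item[II.] if $b=1$ or $p=\infty$, then $\mathcal R_n\asymp1/n$.
\end{itemize}
\end{theorem}
\begin{proof}
For part I take $\Delta=n^{-1/\kappa(b-1)}$. Then $\max_LN_L\lesssim\Delta^{-\kappa(b-1)}=n$, and Lemma~\ref{accuracy} gives the upper bound. The pair in part II of Lemma~\ref{pair} has $H^2\lesssim1/n$. By the Cauchy--Schwarz inequality,
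\[
\int\min(dG_+^n,dG_-^n)\ge\tfrac12(1-H^2/2)^{2n}\gtrsim1 .
\]
The risks at $G_+$ and $G_-$ therefore sum to at least a constant multiple of $\Delta^{2-\theta}$.

For the upper bound in part II use $\hat D(q)=n^{-1}\sum_i\psi(q-X_i)$. Here $\omega=1$. For $q\in[0,K]$ the variable $\psi(q-X)$ is bounded, so its second moment is $\lesssim g(q)$. Since $|D|\le g$, Bernstein's inequality and Eq.~\ref{growth} give
\[
P\{|\hat D(q)-D(q)|\ge|D(q)|\}\le2e^{-cnD(q)^2/g(q)}\le2e^{-c'n\rho_G(q)}.
\]
Apply Lemma~\ref{root} with $\eps=1/n$.

For the lower bound with $b>1$ and $p=\infty$, let
\begin{equation}\label{boundedpair}
G_\pm\text{ put masses }1-2u,\quad u(1\mp\Delta),\quad u(1\pm\Delta)\text{ at }0,\ 1/2,\ 1,\text{ respectively}.
\end{equation}
Choose the constant $u\in(0,1/2)$ so that the average marginal cost $\bar D$ vanishes at $1/4$. Near $1/4$, $\bar D$ is Lipschitz and $D_--\bar D=\bar D-D_+\gtrsim\Delta$. As in Lemma~\ref{pair}, it follows that $\rho_{G_+}+\rho_{G_-}\gtrsim\Delta^2$ everywhere. Also $H^2(G_+,G_-)\lesssim\Delta^2$. Take $\Delta=n^{-1/2}$ and argue as in part I.

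For the lower bound with $b=1<a$, let the demand be Bernoulli with success probability $aC_e\vartheta^{a-1}/(C_s+aC_e\vartheta^{a-1})$, where $\vartheta\in[1/4,1/2]$. The optimal order is $\vartheta$, and $\varphi_G''\gtrsim1$ on $[1/4,1/2]$. So $\rho_G(q)\gtrsim(\bar q-\vartheta)^2$, where $\bar q$ is the projection of $q$ on that interval. The Fisher information is bounded. By the van Trees inequality, one fixed prior gives Bayes risk $\gtrsim1/(n+1)$ for every $n\ge0$.
\end{proof}

\begin{theorem}\label{censored}
Let $(a,b)\ne(1,1)$ and $b\le p\le\infty$, and suppose that only sales are observed. As $T\to\infty$ the following hold.
\begin{itemize}
\item[I.] If $b>1$ and $p<\infty$, then
\[
R_T(\G_p)\asymp\begin{cases}T^\gamma,&p\ne a+2b-2,\\ T^\gamma(\log T)^{1-\gamma},&p=a+2b-2,\end{cases}
\qquad\text{where}\quad\gamma=\frac{\kappa(a+b-1)}{\kappa(a+b-1)+2-\theta}.
\]
\item[II.] If $b>1$ and $p=\infty$, then $R_T(\G_p)\asymp\sqrt T$.
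\item[III.] If $b=1$, then $R_T(\G_p)\asymp\log T$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part I.} Collect the data for Eq.~\ref{ladder}, and order $\hat Q$ in any remaining periods. By Lemma~\ref{accuracy} and Eq.~\ref{price}, the regret is $\lesssim W(\Delta)+T\Delta^{2-\theta}$. Part I of Lemma~\ref{pair} gives
\[
\Omega_T(\G_p)\gtrsim\min\{W(\Delta),\,T\Delta^{2-\theta}\},
\]
and Theorem~\ref{lower} transfers this bound to $R_T$. With $s=a+b-1$, the condition $s=r$ means $p=a+2b-2$. If it fails, take $\Delta=T^{-1/(\kappa(s)+2-\theta)}$. If it holds, take $\Delta=(T^{-1}\log T)^{1/(4-\theta)}$. In each case both terms have the stated order.

\emph{Part II.} Order $1$ for $\lceil\sqrt T\rceil$ periods, which reveals those demands. Then use the estimator from part II of Theorem~\ref{uncensored}. The regret is $\lesssim\sqrt T$.

For the lower bound use the pair in Eq.~\ref{boundedpair}. Its average $\bar G$ does not depend on $\Delta$. For $q\le1/2$ we have $H_q=0$ and $\rho_{G_+}+\rho_{G_-}\gtrsim\Delta^2$. For $q>1/2$ we have $H_q^2\lesssim\Delta^2$ and $\rho_{G_+}(q)+\rho_{G_-}(q)\ge2\rho_{\bar G}(1/2)>0$, since $\bar D$ is strictly increasing on $(1/4,1/2)$. Thus $\Omega_T\gtrsim\min(T\Delta^2,\Delta^{-2})$. Take $\Delta=T^{-1/4}$.

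\emph{Part III.} The order $Q_t$ is a randomised function of $X_1,\ldots,X_{t-1}$. Summing the Bayes bound at the end of the preceding proof gives $R_T\gtrsim\log T$.

For the upper bound we use the one-dimensional online Newton step of \citet{hak}. Since $b=1$, the quantity $\xi_t=\psi(Q_t-X_t)=\psi(Q_t-Y_t)$ is observed. Put $S_t=1+\sum_{i\le t}\xi_i^2$. Start from $Q_1=0$, and let $Q_{t+1}$ be the projection of $Q_t-\xi_t/(\lambda S_t)$ on $[0,K]$, where $\lambda>0$ is a constant. With $h_t=Q_t-q^*$,
\[
2h_t\xi_t\le\lambda S_t(h_t^2-h_{t+1}^2)+\xi_t^2/(\lambda S_t).
\]
Summation by parts gives
\[
2\sum_{t\le T}h_t\xi_t\le\lambda K^2+\lambda\sum_{t\le T}h_t^2\xi_t^2+\lambda^{-1}\log S_T .
\]
Given the past, $h_t\xi_t$ has mean $h_tD(Q_t)\ge\rho_G(Q_t)$. The variable $\xi_t$ is bounded, so by P2 the mean of $h_t^2\xi_t^2$ is $\lesssim h_t^2g(Q_t)\lesssim h_tD(Q_t)$. For small enough $\lambda$, the middle term on the right is therefore at most half of the left side in expectation. As $S_T\lesssim T$, the regret is $\lesssim\log T$.
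\end{proof}

\begin{corollary}
Let $b>1$ and $b\le p<\infty$. Then $R_T(\G_p)\asymp\sqrt T$ if and only if $\max(a,b)\le2$ and $p>a+2b-2$.
\end{corollary}
\begin{proof}
Let $s=a+b-1$. We have $\gamma=1/2$ exactly when $\kappa(s)=2-\theta$. Since $(r-s)/\nu<1$, this happens exactly when $\theta=0$ and $s\le r$. At $s=r$ there is an additional factor $\sqrt{\log T}$.
\end{proof}

\begin{corollary}
Let $a=b=p>1$, so that the severities are equal and only the expected cost of ordering nothing is bounded. Then $R_T(\G_p)\asymp T^{b/(b+1)}$ for $b\le2$, and $R_T(\G_p)\asymp T^{(2b-2)/(2b-1)}$ for $b\ge2$.
\end{corollary}
\begin{proof}
Here $r=1<2b-1$ and $\kappa(2b-1)=2b$. The value of $2-\theta$ is $2$ for $b\le2$, and $b/(b-1)$ for $b\ge2$.
\end{proof}

\section{Examples}\label{examples}
\subsection{Effect of severity and tail weight}
Table~\ref{rates} evaluates Theorems~\ref{uncensored} and~\ref{censored} for several choices of the parameters. The first five rows have the same uncensored rate, yet their censored rates all differ. The first two rows show that the two severities play very different roles: exchanging them turns $\log T$ into $T^{3/5}$.

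\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Excess $a$&Shortage $b$&Moment $p$&Uncensored risk $\mathcal R_n$&Censored regret $R_T$\\
\hline
2&1&$p\ge1$&$n^{-1}$&$\log T$\\
1&2&2&$n^{-1}$&$T^{3/5}$\\
2&2&2&$n^{-1}$&$T^{2/3}$\\
2&2&4&$n^{-1}$&$(T\log T)^{1/2}$\\
2&2&$p>4$&$n^{-1}$&$T^{1/2}$\\
3&3&3&$n^{-1/2}$&$T^{4/5}$\\
3&3&7&$n^{-15/17}$&$T^{4/7}(\log T)^{3/7}$\\
3&3&12&$n^{-15/16}$&$T^{7/13}$\\
3&3&$\infty$&$n^{-1}$&$T^{1/2}$\\
\hline
\end{tabular}
\caption{Minimax orders. The risk $\mathcal R_n$ refers to one period, and $R_T$ is cumulative.}
\label{rates}
\end{table}

\subsection{A logarithmic factor is necessary in Theorem~\ref{upper}}
Let $b=1<a$. Take $G_0,G_1\in\G_p$ with optimal orders $q_0^*\le q_1^*$, and let $q=q_1^*$. We show that $\rho_{G_0}(q)\lesssim H_q^2$. This is trivial if $\rho_{G_0}(q)=0$. Otherwise $D_1(q)\le0<D_0(q)$. The variable $\psi(q-X)$ is a bounded function of sales. Write the difference of the two sales densities as
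\[
p_0-p_1=2\sqrt{p_0}(\sqrt{p_0}-\sqrt{p_1})-(\sqrt{p_0}-\sqrt{p_1})^2 .
\]
The Cauchy--Schwarz inequality then gives $D_0\le D_0-D_1\lesssim H_q\sqrt{g_0}+H_q^2$ at $q$. Together with $D_0\le g_0$, this yields $D_0^2/g_0\lesssim H_q^2$. The assertion follows from Eq.~\ref{growth}.

Thus $\Omega_T(\G_p)\lesssim1$, while $R_T(\G_p)\asymp\log T$. In parts I and II of Theorem~\ref{censored}, by contrast, the proof shows that $R_T\asymp\Omega_T$.

\subsection{Demand with a known mean}
Theorem~\ref{upper} can be used to value side information without designing a new policy. Let $a=b=2$ and $\G=\{G\in\G_2:E_G[X]=\mu\}$, where $0<\mu<1$. This is a weakly closed convex subset of $\G_2$. On it,
\[
D(q)=2(C_e-C_s)E_G[(q-X)_+]+2C_s(q-\mu),
\]
which depends on $G$ only through the law of sales at $q$. Take $G_0,G_1\in\G$ and $q=q_1^*\le K$, so that $D_1(q)=0$. Strong convexity of the cost gives $\rho_{G_0}(q)\lesssim\{D_0(q)-D_1(q)\}^2\lesssim H_q^2$. Hence $\Omega_T(\G)\lesssim1$. Knowledge of the mean therefore lowers the minimax regret from order $T^{2/3}$ to at most order $\log^4T$.

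\section{Discussion}
We have studied the generalised newsvendor who must learn from sales. Under A1--A3, the minimax regret is governed up to logarithmic factors by the hardest pair of demand distributions. For power costs and moment classes we have found the rates up to constants, for both censored and uncensored data. With a linear shortage cost, sales already carry the marginal cost. With a severe shortage cost and unbounded demand, a rate-optimal policy overstocks at geometrically spaced levels and then commits to one order. Its regret comes mainly from the highest level when $p<a+2b-2$, from a lower level when $p>a+2b-2$, and equally from a whole range of levels at the transition.

Several questions remain. The best possible factor in Theorem~\ref{upper} lies between $\log T$ and $\log^4T$, and we have not determined it. An efficient policy for a general convex class would also be useful. Our explicit policies use the order and the size of the moment bound, and we have not studied adaptation to them. Finally, both Lemma~\ref{three} and the bisection depend on the order being one-dimensional, so several interacting commodities would need a different argument.

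\end{document}
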